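\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\pos}{\mathit{pos}}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\begin{document}

\title{How Narrow Can a Turing Complete Decoder-Only Transformer Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that decoder-only transformers with vector feedback are Turing complete at model dimension one. The model has one layer, one softmax attention head, the positional encoding $\pos(t)=t$, and fixed algebraic weights. It reads an ordinary binary prompt and, after a polynomial loading phase, simulates each step of a single-tape Turing machine in 32 executions. Softmax is essential here: a single hardmax layer of dimension one cannot decide palindromes, whatever its positional encoding and number of heads. When generated vectors are appended unchanged, the least dimension at which a hardmax layer is Turing complete is exactly two.
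\end{abstract}

\section{Introduction}

The size of a transformer \cite{vaswani} is usually described by its number of layers, its number of attention heads, and its model dimension $d_{model}$. Roberts \cite{roberts} showed that Turing completeness asks very little of the first two. One layer with one hardmax head can simulate any recurrent network if each output vector is fed back as the next input. His construction has $d_{model}=2d_{embed}+3$, where $d_{embed}$ coordinates must hold the state of the simulated network. He also argued that $d_{model}>d_{embed}$ is necessary.

Yin and Gao \cite{yin} have since proved Turing completeness for vector feedback with softmax attention, using several layers and a dimension that grows with the simulated machine. We show that all three size parameters can equal one at once. Our contributions are the following.

\begin{enumerate}
\item One layer with one softmax head and $d_{model}=1$ is Turing complete (Theorem~\ref{thm:main}). In particular, $d_{model}>d_{embed}$ is not necessary in general.
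\item The simulation takes $32T+\mathrm{poly}(n)$ executions for $T$ machine steps on a prompt of length $n$. It tolerates rounding the number generated at position $t$ to $O(t)$ bits.
\item One hardmax layer with $d_{model}=1$ is not Turing complete (Theorem~\ref{thm:lower}).
\item With hardmax attention, rational weights, and the feedback convention of \cite{roberts}, one layer with one head and $d_{model}=2$ suffices, which is optimal (Theorem~\ref{thm:two}).
\end{enumerate}

\section{Background}

\subsection{Disambiguating Feedback Conventions}

A decoder may feed back a token from a finite vocabulary, or it may feed back its output vector. Like \cite{roberts}, we study the second kind, now often called chain of continuous thought \cite{hao}. It has two variants. Under \textit{positioned feedback}, the positional encoding is added at every position, including the generated ones \cite{perez,yin}. Under \textit{direct feedback}, generated vectors are appended unchanged \cite{roberts}. Theorem~\ref{thm:main} uses positioned feedback, Theorem~\ref{thm:two} uses direct feedback, and Theorem~\ref{thm:lower} holds for both.

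\subsection{Related Theoretical Work on Transformers}

The first Turing completeness proofs concern encoder-decoder models with hard attention \cite{perez,bhatt}. For decoders that feed back tokens, Merrill and Sabharwal \cite{merrill} gave a step-by-step simulation with hard attention. Li and Wang \cite{liwang} use one hardmax head at constant precision, with more than eight coordinates and a context window fitted to the space bound. Jiang et al.\ \cite{jiang} simulate counter machines with length-scaled softmax. Br\"osamle and Eckstein \cite{bros} use low-precision softmax with logarithmic depth and width. Sun \cite{sun} uses one layer of linear attention, whose dimension grows with the machine.

The closest result is that of Yin and Gao \cite{yin}. One of their two settings has the same prompt format and feedback rule as Theorem~\ref{thm:main}, and also a positional encoding linear in the position. Their dimension is at least eight and includes a one-hot machine state, a transition is spread over several layers, and their precision schedule is quadratic. Their theorems have advantages of their own. They include layer normalization, have rational parameters, take one execution per transition, and extend to models without positional encoding. Our improvement is in the size of the architecture. We know of no earlier Turing complete transformer of dimension one or two.

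\subsection{Ideas Inherited from Earlier Work}

Storing a tape as two stacks in the digits of two numbers goes back to Moore \cite{moore}, Koiran, Cosnard and Garzon \cite{kcg}, and Siegelmann and Sontag \cite{siegel}. Yin and Gao \cite{yin} use the tolerance of this encoding to errors below the bottom of a stack. They also load a prompt through the geometric softmax weights that a linear positional encoding produces. Kajitsuka and Sato \cite{kaji} showed that a softmax average of scalars can separate contexts, while hardmax on collinear inputs sees only the extremes. These observations underlie Theorems~\ref{thm:decode} and~\ref{thm:lower}. Approximating hardmax by softmax with large scores, and looking up positions on a parabola, are standard techniques; see \cite{yang}.

What is new is a way to do all of this with a single coordinate, which must serve at once as query, key, value, position, machine state, and tape.

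\section{Definitions \& Approach}

Norms are maximum norms and their induced operator norms. Piecewise affine functions are continuous and have finitely many pieces. Turing machines are deterministic, have one tape, and move left or right at every step.

\subsection{Embedding \& Position}

An input $x=x_1\cdots x_\ell\in\{0,1\}^*$ is presented as the prompt $\sigma_1\cdots\sigma_n={\triangleright}\,x\,\$$, so $n=\ell+2$. A base embedding $f_b$ maps the four prompt tokens and two stop tokens, $\mathsf{acc}$ and $\mathsf{rej}$, into $\mathbb{R}^{d_{model}}$. For $i\le n$ we set $y_i=f_b(\sigma_i)+\pos(i)$.

\subsection{Self-Attention}

A head consists of affine maps $Q,K,V$ from $\mathbb{R}^{d_{model}}$ to itself. At time $t$, position $j\le t$ receives the score $\langle Q(y_t),K(y_j)\rangle$. The output $\mathit{Att}_t$ is a weighted average of the $V(y_j)$. Softmax weights are proportional to the exponentials of the scores. Hardmax weights are uniform on the positions of greatest score. If there are several heads, their outputs are added.

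\subsection{Feed Forward Network}

The feed forward network (FFN) has ReLU activations. We write $F(r)=r+\mathrm{FFN}(r)$ to include its residual connection. In dimension one, a piecewise affine function is an affine function plus one multiple of $\max(r-c,0)$ for each breakpoint $c$. Thus any piecewise affine $F$ is realized by one hidden layer, with two more neurons than breakpoints.

\subsection{Single Layer Decoder-Only Models}

The execution at time $t\ge n$ computes
\[
r_t=y_t+\mathit{Att}_t,\qquad z_t=F(r_t).
\]
The model stops and accepts if $z_t=f_b(\mathsf{acc})$, and stops and rejects if $z_t=f_b(\mathsf{rej})$. Otherwise it appends $y_{t+1}=z_t+\pos(t+1)$ under positioned feedback, or $y_{t+1}=z_t$ under direct feedback.

Let $\rho\approx1.3247$ be the real root of $\rho^3=\rho+1$. Then $\rho^2-1=1/\rho$ and $\rho-1/\rho=1/\rho^2$. Our main construction has $d_{model}=1$, $\pos(t)=t$, $Q(y)=-\kappa y$, $K(y)=y$ and $V(y)=\rho y$. The whole model is therefore the recurrence
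\begin{equation}\label{eq:model}
\begin{aligned}
\bar y_t&=\frac{\sum_{j\le t}y_j\,e^{-\kappa y_ty_j}}{\sum_{j\le t}e^{-\kappa y_ty_j}},\\
y_{t+1}&=F(y_t+\rho\bar y_t)+t+1.
\end{aligned}
\end{equation}

\subsection{Signatures \& Two-Register Programs}

A \textit{signature} of $x$ is a number
\[
X=\frac{\sum_k d_k\,e^{-40d_k}}{\sum_k e^{-40d_k}}
\]
formed from a finite list of \textit{depths} of the following kind. We have $d_0=0$, and $d_k=k+(1+x_{\ell+1-k})/4$ for $1\le k\le\ell$. Any further depths are arbitrary subject to $d_k\ge k+1$.

A \textit{two-register program} has finitely many states, including a start state and two halting states, one accepting and one rejecting. Its registers form a vector $R=(U,W)\in\mathbb{R}^2$. Each non-halting state has finitely many \textit{cases} $(I,\Lambda,\tau,p')$. Here $I$ is a compact rational interval, $\Lambda$ is an invertible rational matrix that is diagonal or antidiagonal, and $\tau\in\mathbb{Q}^2$. The intervals belonging to one state are at distance at least $1$ from each other. If $U\in I$, one step replaces $R$ by $\Lambda R+\tau$ and enters state $p'$.

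\subsection{Proof Approach}

Put
\[
\beta=\rho^4,\quad \lambda=\rho^5,\quad \delta=\frac{\lambda\beta}{\beta+\rho},\quad \nu=\lambda-\delta.
\]
Then $\lambda\approx4.08$, $\delta\approx2.85$, $\nu\approx1.23$, and $\lambda\nu/\delta=\rho^2$. A function $\varphi:\mathbb{R}\to\mathbb{R}$ defines a map of the plane,
\begin{equation}\label{eq:psi}
\Psi(u,v)=\bigl(\varphi(u)+v,\ \delta\varphi(u)+\lambda v\bigr).
\end{equation}
We will use the squares $\Omega=[-\frac12,\frac12]^2$ and $\Omega'=[-\frac14,\frac14]^2$.

The first three executions of \eqref{eq:model} compute a signature of the input. After that, every two executions apply $\Psi$ once, up to a small error. A suitable $\varphi$ makes $\Psi$ run any given two-register program. The program we choose recovers the input from its signature and then runs the Turing machine.

\section{Turing Machine Simulation in Dimension One}

\begin{theorem}[Dimension one suffices]\label{thm:main}
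Let $M$ be a Turing machine with state set $S$ and tape alphabet $\Gamma$. There is a decoder of the form \eqref{eq:model}, with $\kappa$ a positive integer, one hidden layer of $O(|S||\Gamma|)$ neurons, and all weights and embeddings in $\mathbb{Q}(\rho)$, such that for every input $x$:
\begin{enumerate}
\item if $M$ accepts or rejects $x$ after $T$ steps, the decoder gives the same answer within $32T+\mathrm{poly}(n)$ executions, where the polynomial does not depend on $M$;
\item if $M$ does not halt on $x$, the decoder does not stop.
\end{enumerate}
Both statements remain true if an arbitrary error of absolute value at most $2^{-\kappa t}$ is added to each generated $y_t$.
\end{theorem}

We give the body of the proof first. The five supporting theorems follow it and do not depend on it.

\subsection{Proof}

Take the program for $M$ from Theorem~\ref{thm:program}, with its constants $B$ and $H$. Apply Theorem~\ref{thm:planar} to obtain $\varphi$, $\varepsilon$ and the points $\mathbf{c}_p$, assigning the value $5(\beta+\rho)$ to the accepting state and $6(\beta+\rho)$ to the rejecting state. Take the decoder for $\varphi$ from Theorem~\ref{thm:shadow}. It has the stated size, and only $\kappa$ remains to be chosen. None of $B,H,\varphi,\varepsilon$ depends on $\kappa$. Implied constants below may depend on these four, but not on $\kappa$, the input, the rounding errors, or the time.

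Fix a run of the decoder. Theorem~\ref{thm:shadow} provides a signature $X$, points $\zeta_k$, and error scales $\eta_k=e^{-\kappa(n+k)/8}$. It has the following consequence for all large $\kappa$.

\smallskip
\noindent$(*)$ \textit{Suppose that $\zeta_0,\dots,\zeta_k\in\Omega$, that $\zeta=\zeta_k+O(\eta_k)$, and that $\Psi(\zeta),\dots,\Psi^N(\zeta)\in\Omega'$ with $N\le16$. Then the run continues to $\zeta_{k+N}$, all the new points lie in $\Omega$, and $\zeta_{k+N}=\Psi^N(\zeta)+O(\eta_k)$.}
\smallskip

To see this, apply Theorem~\ref{thm:shadow}(b) $N$ times. As $\Psi$ is Lipschitz, the deviation from the orbit of $\zeta$ stays $O(\eta_k)$. For large $\kappa$ it is below $1/4$, so the hypotheses hold at each application.

Let $(p_i,R_i)$ be the exact run of the program from $R_0=(X,\delta X)$. Let $\Lambda_i,\tau_i$ be the data of its $i$th step, and put $\Pi_i=\Lambda_i\cdots\Lambda_1$, with $\Pi_0$ the identity. Set $k_0=2$. Let $k_i-k_{i-1}$ be $8$ if $\Lambda_i$ is antidiagonal and $16$ if it is diagonal. We prove by induction that the decoder reaches $\zeta_{k_i}$, that all points up to it lie in $\Omega$, and that
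\begin{equation}\label{eq:inv}
\zeta_{k_i}=\mathbf{c}_{p_i}+\varepsilon\widetilde R_i
\quad\text{with}\quad \|\widetilde R_i-R_i\|\le\tfrac14.
\end{equation}

By Theorem~\ref{thm:shadow}(a), Theorem~\ref{thm:planar}(a) and $(*)$, we have $\widetilde R_0=R_0+\mathbf{e}_0$ with $\mathbf{e}_0=O(\eta_0)$. This proves the claim for $i=0$. Suppose it holds through $j-1$, and that $p_{j-1}$ is not halting. Theorem~\ref{thm:planar}(b) and $(*)$ give
\[
\widetilde R_j=\Lambda_j\widetilde R_{j-1}+\tau_j+\mathbf{e}_j,
\]
where $\mathbf{e}_j=O(\eta_j)$ because $k_{j-1}\ge j$. Hence $\widetilde R_j-R_j=\sum_{i\le j}\Pi_j\Pi_i^{-1}\mathbf{e}_i$. By Theorem~\ref{thm:program}(c), for a constant $C$,
\[
\|\widetilde R_j-R_j\|\le C\bigl(2^{60}e^{-\kappa/8}\bigr)^n\sum_{i\ge0}\bigl(Be^{-\kappa/8}\bigr)^i.
\]
One sufficiently large $\kappa$ makes this at most $1/4$ for all $n$ and $j$. The induction is complete.

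If $M$ never halts, neither does the program, and the induction shows that the decoder never stops. Otherwise let $p_j$ be the halting state and let $t=n+2k_j+3$. By \eqref{eq:inv} and Theorem~\ref{thm:shadow}(b), for large $\kappa$ the number $r_t$ lies within $\varepsilon(H+2)$ of the first coordinate of $\mathbf{c}_{p_j}$. By Theorem~\ref{thm:planar}(c), $z_t$ is exactly $13=f_b(\mathsf{acc})$ if $M$ accepts, and exactly $14=f_b(\mathsf{rej})$ if $M$ rejects.

This run has $2k_j+4$ executions. By Theorem~\ref{thm:program}(b), each transition of $M$ contributes $16$ to $k_j$, and the remaining steps contribute $\mathrm{poly}(n)$. This proves Theorem~\ref{thm:main}.

\subsection{Theorems}

A \textit{probe} of a number $X$ is a pair of integers $(m,j)$ with $m\ge1$, $0\le j<2^m$ and $1\le|2^mX-j|\le2^{28}$. Its answer is the sign of $2^mX-j$.

\begin{theorem}[Recovering the input]\label{thm:decode}
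Every signature lies in $[0,10^{-3}]$. There is an algorithm that recovers $x$ from any of its signatures in time $\mathrm{poly}(n)$. It is not given $n$, and it accesses the signature only through probes with $m\le60n$.
\end{theorem}

\begin{IEEEproof}
Let $w(d)=de^{-40d}$. On $[1,\infty)$ this function decreases, and $w(d+\frac18)\le\frac98e^{-5}w(d)\le w(d)/100$. Since $d_i\ge i$, we have $\sum_{i>k}w(d_i)\le2w(k+1)$. The denominator $Z$ of the signature lies in $[1,2]$. Let $X_k$ be the same weighted mean taken over $d_0,\dots,d_k$ only. Then $X$ and every $X_k$ lie in $[0,2w(1)]\subset[0,10^{-3}]$.

At stage $k\le\ell+1$ the algorithm knows $d_0,\dots,d_{k-1}$. Put $D=d_k$ if $k\le\ell$, and $D=k+\frac34$ if $k=\ell+1$. It suffices to determine $D\in\{k+\frac14,k+\frac12,k+\frac34\}$, since this reveals either the next bit or the end of the input. Consider
\[
E=X-X_{k-1}=\frac1Z\sum_{i\ge k}(d_i-X_{k-1})e^{-40d_i}.
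\]
All terms are positive. We have $0\le E\le3w(D)$, and $E\ge w(D)/4$ if $k\le\ell$.

We compare $D$ with each of $s=k+\frac38$ and $s=k+\frac58$. If $D<s$, then $k\le\ell$ and
\[
25w(s)\le E\le3w(k+\tfrac14)\le3e^{15}w(s).
\]
If $D>s$, then $0\le E\le0.03\,w(s)$. Compute integers $m,j$ with
\[
4\le2^mw(s)\le16,\qquad |j-2^m(X_{k-1}+w(s))|\le1.
\]
This requires $O(k)$ exponentials of known rationals to $O(k)$ bits, and so takes time $\mathrm{poly}(k)$.

The number $2^mX-j$ is within $1$ of $2^m(E-w(s))$. It therefore lies in $[95,48e^{15}+1]\subset[1,2^{28}]$ if $D<s$, and in $[-17,-1]$ if $D>s$. Moreover $3\le j<2^m$, and $m\le4+58s\le60n$ because $s<n$ and $n\ge2$. Thus $(m,j)$ is an allowed probe, and its answer decides the comparison.
\end{IEEEproof}

\begin{theorem}[A program for $M$]\label{thm:program}
There are constants $B,H$ and a two-register program with $O(|S||\Gamma|)$ states and cases such that the following hold. Start the program at $(X,X')$, where $X$ is a signature of $x$ and $X'\in[0,1]$.
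\begin{itemize}
\item[(a)] Some case applies at every step until the program halts, and $\|R\|\le H$ throughout.
\item[(b)] After $\mathrm{poly}(n)$ steps, a number independent of $M$, the program simulates $M$ on $x$. Each transition takes one diagonal step or two antidiagonal steps.
\item[(c)] The product $\Pi_i$ of the matrices used in the first $i$ steps satisfies $\|\Pi_i\|\le2^{60n}$ and $\|\Pi_i^{-1}\|\le B^i$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Number all tape symbols needed below $1,\dots,\gamma$, and let $B=3\gamma+1$. Any number in $[0,1]$ represents an empty stack. Pushing $\sigma$ is the map $U\mapsto3\sigma+U/B$, and popping it is the inverse map. Stack values lie in $[0,B]$. The top symbol is $\sigma$ exactly when the value lies in $[3\sigma,3\sigma+1]$, so the cases can distinguish all top symbols and the empty stack. Whenever a stack is emptied, its original value reappears.

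Keep the scanned cell and the tape to its right in $U$, and the tape to its left in $W$. An empty stack reads as a blank and is not popped. A right move pops $U$ and pushes the written symbol on $W$, which is one diagonal step. A left move takes two antidiagonal steps. The first replaces the top of the right stack by the written symbol, or pushes it if that stack is empty, and swaps the registers. The second moves the top symbol of the left stack to the right stack, and swaps back.

The program begins with one swap, so that $W=X$. It then runs the algorithm of Theorem~\ref{thm:decode} as a Turing machine that never moves off its leftmost cell. Consider a probe $(m,j)$, and let $j_1\cdots j_m$ be the binary digits of $j$, most significant first. The machine shifts its data to the right and writes
\[
j_1\cdots j_m\ \#\ j_m\cdots j_1\ \#
\]
in front of them. It returns to the leftmost cell, so the left stack is empty and $W=X$.

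Now the program pops the first block, applying $W\mapsto2W-j_i$ for each digit. After $i$ digits, $W$ differs from $2^{i-m}(2^mX-j)$ by less than $1$, and after $m$ digits it equals $2^mX-j$. The program pops $\#$ and swaps the registers. Using the cases $[-2^{28},-1]$ and $[1,2^{28}]$, it records the sign in its state and swaps back. It then pops the second block with $W\mapsto(W+j_i)/2$, which restores $W=X$, and pops the second $\#$. The machine resumes, with the first cell of its data as its leftmost cell.

When $x$ has been recovered, the machine leaves it on an otherwise blank tape and starts $M$. This proves (b), and (a) with $H=B+2^{28}+1$.

The matrix $\Pi_i$ is diagonal or antidiagonal, with one nonzero entry for each stack. That entry is $B^{-h}$, where $h\le i$ is the height of the stack. The only exception occurs during a probe, when the entry for the empty left stack is a power of $2$ between $1$ and $2^m$. This proves (c).
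\end{IEEEproof}

Where $\varphi$ has slope $s$, the linear part of $\Psi$ is
\[
A_s=JD_s,\qquad J=\mat{1}{1}{\delta}{\lambda},\qquad D_s=\mat{s}{0}{0}{1}.
\]

\begin{theorem}[Factoring the register updates]\label{thm:factor}
Every invertible antidiagonal rational $2\times2$ matrix is a product of $8$ matrices $A_s$ with $s\in\mathbb{Q}(\rho)$. Every invertible diagonal one is a product of $16$.
\end{theorem}

\begin{IEEEproof}
We have
\[
JD_sJ=\mat{s+\delta}{s+\lambda}{\delta(s+\lambda)}{\delta s+\lambda^2}.
\]
Put $\mu=\lambda+\delta$. For $s=-\delta$ and $s=-\lambda^2/\delta$ respectively, this is a nonzero multiple of
\[
N_1=\mat{0}{1}{\delta}{\mu},\qquad N_2=\mat{\mu}{\lambda}{\lambda\delta}{0}.
\]
Direct multiplication gives
\[
N_1D_\lambda N_2D_{-\lambda/2}N_1=\delta\lambda^2\mat{0}{-1/2}{\delta}{0}.
\]
Hence $Y=A_{-\delta}A_\lambda A_{-\lambda^2/\delta}A_{-\lambda/2}A_{-\delta}J$ is invertible and antidiagonal, and $YD_s$ is a product of six factors. Also $A_{-\lambda}A_{s'}=\mathrm{diag}(-\nu s',\lambda\nu)$. The product $A_{-\lambda}A_{s'}YD_s$ has eight factors and is antidiagonal, with entries $-\nu s'Y_{12}$ and $\lambda\nu sY_{21}$. Choosing $s$ and $s'$ gives any two nonzero rationals. An invertible diagonal matrix is a product of two antidiagonal ones.
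\end{IEEEproof}

\begin{theorem}[Running a program with $\Psi$]\label{thm:planar}
Fix a two-register program, an integer $H\ge1$, and a value in $\mathbb{Q}(\rho)$ for each halting state. There are a rational $\varepsilon>0$, a point $\mathbf{c}_p$ for each state $p$, and a piecewise affine $\varphi$ over $\mathbb{Q}(\rho)$ with the following properties.
\begin{itemize}
\item[(a)] If $0\le X\le10^{-3}$ and $b_*=\frac1{20}+\rho^3X$, then $\Psi^2(b_*,\lambda b_*)=\mathbf{c}_{\mathrm{start}}+\varepsilon(X,\delta X)$.
\item[(b)] Let $(I,\Lambda,\tau,p')$ be a case of $p$. Let $R=(U,W)$ satisfy $\|R\|\le H+1$, with $U$ within $1/4$ of $I$. Then
\[
\Psi^N(\mathbf{c}_p+\varepsilon R)=\mathbf{c}_{p'}+\varepsilon(\Lambda R+\tau),
\]
where $N=8$ for antidiagonal $\Lambda$ and $N=16$ for diagonal $\Lambda$.
\item[(c)] If $p$ is halting, $\varphi$ equals the value fixed for $p$ on the interval of radius $\varepsilon(H+2)$ about the first coordinate of $\mathbf{c}_p$.
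\end{itemize}
The orbit segments in (a) and (b), endpoints included, lie in $\Omega'$. The number of pieces of $\varphi$ is linear in the number of states and cases.
\end{theorem}

\begin{IEEEproof}
Define the invertible linear map
\[
P(v^-,v)=\bigl((v-\nu v^-)/\delta,\ v\bigr).
\]
By \eqref{eq:psi}, for any $u,v,v^+$,
\begin{equation}\label{eq:steer}
\varphi(u)=\frac{v^+-\lambda v}{\delta}\ \Longrightarrow\ \Psi(u,v)=P(v,v^+).
\end{equation}

\textit{Placing the states.} Give each state two variables $\alpha_p,\alpha'_p$, and set $\mathbf{c}_p=P(\alpha_p,\alpha'_p)$. Give each case $N-2$ further variables of its own, and form the list
\[
\alpha_p,\ \alpha'_p,\ \omega_1,\dots,\omega_{N-2},\ \alpha_{p'},\ \alpha'_{p'}.
\]
Applying $P$ to consecutive pairs gives $\mathbf{c}_p$, then $N-1$ intermediate points, then $\mathbf{c}_{p'}$.

Call the first coordinates of all the $\mathbf{c}_p$ and all intermediate points the \textit{centers}. They come from distinct ordered pairs of distinct variables. Since $\nu>0$, they are distinct linear forms. By avoiding finitely many hyperplanes, choose rational values of absolute value at most $10^{-3}$ for the variables so that the centers are distinct numbers. All the points then have norm at most $10^{-3}$, as $1+\nu<\delta$.

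\textit{Realizing a case.} In the list of the case, replace the last two entries by $P^{-1}(\mathbf{c}_{p'}+\varepsilon\tau)$. Call the resulting points $\xi_0,\dots,\xi_N$. Then $\xi_0=\mathbf{c}_p$ and $\xi_N=\mathbf{c}_{p'}+\varepsilon\tau$, and no point has moved by more than $O(\varepsilon)$. By Theorem~\ref{thm:factor}, write $\Lambda=A_{s_{N-1}}\cdots A_{s_0}$.

For $0\le i<N$, let piece $i$ be the affine function of slope $s_i$ whose value at the first coordinate of $\xi_i$ sends $\xi_i$ to $\xi_{i+1}$ by \eqref{eq:steer}. Wherever $\varphi$ agrees with this piece,
\[
\Psi(\xi_i+\mathbf{h})=\xi_{i+1}+A_{s_i}\mathbf{h}.
\]
Use piece $0$ on the interval $\varepsilon(I+[-\frac14,\frac14])$ translated by the center of $p$. For $i\ge1$, use piece $i$ on the interval of radius $C\varepsilon$ about the first coordinate of $\xi_i$. Here $C$ is an integer exceeding every $(H+1)\|A_{s_{i-1}}\cdots A_{s_0}\|$. Composing the $N$ steps gives (b). Define $\varphi$ near the centers of the halting states as (c) requires.

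Each of these intervals lies within $O(\varepsilon)$ of its center. Two intervals share a center only if they carry piece $0$ for different cases of one state. Those are disjoint, because the intervals $I$ are at least $1$ apart. So for small $\varepsilon$ all the intervals are disjoint and lie in $[-0.01,0.01]$, and the orbits in (b) lie in $\Omega'$.

\textit{Entering the start state.} Let $\alpha,\alpha'$ be the variables of the start state. On $[0.05,0.053]$, which contains $b_*$, set $\varphi(u)=(\alpha-\lambda^2u)/\delta$. By \eqref{eq:steer},
\[
\Psi(b_*,\lambda b_*)=(\alpha/\delta-\rho^2b_*,\ \alpha).
\]
Both this point and $(b_*,\lambda b_*)$ lie in $\Omega'$. The new first coordinate $u$ lies in $[-0.1,-0.08]$ and is an invertible affine function of $X$. Write its inverse as $X(u)$. On $[-0.1,-0.08]$ set $\varphi(u)=(\alpha'-\lambda\alpha)/\delta+\varepsilon X(u)$. The next point is $P(\alpha,\alpha')+\varepsilon(X,\delta X)$, which gives (a).

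Finally, interpolate linearly between the chosen intervals, and extend $\varphi$ by constants beyond the outermost ones.
\end{IEEEproof}

\begin{theorem}[The decoder iterates $\Psi$]\label{thm:shadow}
Let $\varphi$ be piecewise affine over $\mathbb{Q}(\rho)$. For every large enough integer $\kappa$ there is a decoder \eqref{eq:model} over $\mathbb{Q}(\rho)$ as follows. It has $f_b(\mathsf{acc})=13$ and $f_b(\mathsf{rej})=14$. Its $F$ equals $8+\varphi/(\beta+\rho)$ on $[-1,1]$ and has four further pieces.

Each run, with errors as in Theorem~\ref{thm:main}, determines a signature $X$ of the input, and a point $\zeta_k=(u_k,v_k)$ whenever it reaches time $t=n+2k+3$. With $\eta_k=e^{-\kappa(n+k)/8}$:
\begin{itemize}
\item[(a)] The run reaches $\zeta_0$, and $\zeta_0=(b_*,\lambda b_*)+O(\eta_0)$ for $b_*=\frac1{20}+\rho^3X$.
\item[(b)] If $\zeta_0,\dots,\zeta_k\in\Omega$, then $r_t=u_k+O(\eta_k)$. If also $\Psi(\zeta_k)\in\Omega$, the run reaches $\zeta_{k+1}=\Psi(\zeta_k)+O(\eta_k)$.
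\end{itemize}
The implied constants depend only on $\varphi$.
\end{theorem}

\begin{IEEEproof}
\textit{Weights.} Put $g=\varphi/(\beta+\rho)$, $q=40/\kappa$, and
\begin{align*}
c_+&=-\tfrac{19}{20}-\rho^2q, & c_-&=-2\rho-2\beta-3,\\
c_0&=(c_++q)/\rho^2, & c_1&=(c_+-1-c_0)/\rho^3.
\end{align*}
For large $\kappa$, both $c_0\approx-0.54$ and $c_1\approx-0.61$ lie in $(-1,0)$. Let $F=G+8$, where
\[
G(r)=\begin{cases}
-\rho^2r+c_+ & r\ge2,\\
g(r) & |r|\le1,\\
\beta r+c_- & r\le-2,
\end{cases}
\]
and $G$ is interpolated linearly on the two gaps. The decoder stops only when $G(r_t)\in\{5,6\}$, so never when $|r_t|\ge2$. Set
\begin{align*}
f_b(\triangleright)&=c_1-1, & f_b(\$)&=10,\\
f_b(0)&=10-\tfrac14, & f_b(1)&=10-\tfrac12.
\end{align*}
Write $L=n+10\ge12$. Then $y_1=c_1$ and $y_n=L$, and the input bits have values in $[11,L-\frac54]$. Up to the rounding error,
\begin{equation}\label{eq:next}
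y_{n+i}=G(r_{n+i-1})+L+i-2\qquad(i\ge1).
\end{equation}

\textit{Selection.} Suppose $|y_t|\ge t/2$. Let $y_*$ be the least of $y_1,\dots,y_t$ if $y_t>0$, and the greatest if $y_t<0$. Suppose every other position $j$ has a value at distance $\Delta_j\ge1$ from $y_*$. Then, for $\kappa\ge4$,
\begin{equation}\label{eq:select}
|\bar y_t-y_*|\le\sum_j\Delta_je^{-\kappa|y_t|\Delta_j}\le te^{-\kappa t/2}\le e^{-\kappa t/4}.
\end{equation}
The rounding error $2^{-\kappa t}$ is also at most $e^{-\kappa t/4}$.

\textit{Proof of (a).} By \eqref{eq:select}, the head selects $y_1$ at time $n$ and then $y_n$ at time $n+1$. By \eqref{eq:next}, up to errors $O(e^{-\kappa n/4})$,
\begin{align*}
r_n&=L+\rho c_1, & y_{n+1}&=-L/\rho+c_0,\\
r_{n+1}&=L/\rho^2+c_0, & y_{n+2}&=c_+-\rho^2c_0=-q.
\end{align*}
Both values of $r$ exceed $5$, so the first branch of $G$ is the one that applies.

At time $n+2$ the weight of position $j$ is proportional to $e^{-\theta(L-y_j)}$, where
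\[
\theta=-\kappa y_{n+2}=40+O(\kappa e^{-\kappa n/4}).
\]
The depth $L-y_j$ is $0$ at position $n$. It is $k+(1+x_{\ell+1-k})/4$ at position $n-k$, for $1\le k\le\ell$. The three remaining values $y_1,y_{n+1},y_{n+2}$ are negative, so their depths exceed $L=\ell+12$. The weighted mean depth at $\theta=40$ is therefore a signature $X$ of $x$.

The derivative of this mean with respect to $\theta$ is minus the weighted variance of the depths, which is $O(n^2)$. Since $\kappa n^2e^{-\kappa n/4}=O(\eta_0)$, we obtain
\[
r_{n+2}=-q+\rho(L-X)+O(\eta_0).
\]
This exceeds $2$, and \eqref{eq:next} gives $y_{n+3}=-\rho L+b_*+O(\eta_0)$.

Now define, from the actual values of the run,
\begin{align*}
a_k&=y_{n+2k+2}-(L+2k)\quad(k\ge1), \qquad a_0=0,\\
b_k&=y_{n+2k+3}+\rho(L+2k),\\
\zeta_k&=(b_k+\rho a_k,\ \lambda b_k).
\end{align*}
Part (a) follows.

\textit{Proof of (b).} On $\Omega$ we have $|v/\lambda|\le1/8$ and $|(u-v/\lambda)/\rho|\le0.48$. Hence $|b_i|\le1/8$ and $|a_i|\le0.48$ for $i\le k$.

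At time $t=n+2k+3$ we have $y_t=-\rho(L+2k)+b_k\le-t/2$. The greatest value so far is $L+2k+a_k$, which is $y_n$ when $k=0$. It exceeds all the others by at least $1$. By \eqref{eq:select},
\[
r_t=b_k+\rho a_k+O(\eta_k)=u_k+O(\eta_k).
\]

Assume also that $(u',v')=\Psi(\zeta_k)\in\Omega$. From \eqref{eq:psi} we get $g(u_k)=(u'-v'/\lambda)/\rho$, so $|g(u_k)|\le0.48$. Since $|r_t|\le1$ and $g$ is Lipschitz, the decoder does not stop, and
\[
a_{k+1}=g(u_k)+O(\eta_k),\qquad |a_{k+1}|\le\tfrac12.
\]

Thus $y_{t+1}\ge(t+1)/2$, and the least value so far is $y_t$. Every other value exceeds it by more than $1$. Indeed, each earlier $-\rho(L+2i)+b_i$ does so by at least $2\rho-\frac14$, and the remaining values are at least $-L/\rho-1$. By \eqref{eq:select},
\[
r_{t+1}=-(L+2k)/\rho+2+a_{k+1}+\rho b_k+O(\eta_k).
\]
This is less than $-2$. Since $\beta/\rho=\rho+1$, equation \eqref{eq:next} gives
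\[
y_{t+2}=-\rho(L+2k+2)+\beta a_{k+1}+\lambda b_k+O(\eta_k).
\]
So $b_{k+1}=\beta g(u_k)+v_k+O(\eta_k)$. Up to $O(\eta_k)$, we conclude that
\[
\zeta_{k+1}=\bigl((\beta+\rho)g(u_k)+v_k,\ \lambda\beta g(u_k)+\lambda v_k\bigr),
\]
and the right side is $\Psi(\zeta_k)$.
\end{IEEEproof}

\section{Proof Explanation}

\subsection{Vector Elements}

Earlier constructions give each kind of information its own coordinate. Here each kind has its own scale. The part of $y_t$ of order $t$ directs the head. The part of constant order names the current piece of the program. The part of order $\varepsilon$ holds the registers, and the signature is kept below the bottom of a stack. The errors of softmax and rounding are smaller still.

\subsection{Attention}

For a long prompt, the ratios $y_t/t$ from time $n$ onward are approximately
\[
1,\ -1/\rho,\ 0,\ -\rho,\ 1,\ -\rho,\ 1,\ \dots
\]
The query is small exactly once, and at that moment the head reads the whole prompt. At every other time it selects an extreme value.

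This pattern also explains $\rho$. Suppose the value weight is $w$ and $F$ has slope $-s$ at $+\infty$. Reaching $0$ in two executions requires $s(w+1-s)=1$. Moving from $0$ to $-w$ requires $1-sw=-w$. Eliminating $s$ gives $w^3=w+1$.

\subsection{FFN Operations}

At every second execution, the large parts of the query and the selected value cancel. The FFN then sees one linear combination of the two stored numbers. It never sees both numbers, but it can rescale the combination that it does see. Theorem~\ref{thm:factor} shows that eight or sixteen such rescalings update the two registers independently.

\subsection{Assumptions \& Limitations}

As in \cite{roberts}, the model feeds back vectors and its precision is unbounded, although $O(t)$ stored bits suffice at a generated position $t$. We omit layer normalization, which is constant in dimension one. The weights are exact and chosen by hand, and some are irrational, though all lie in one cubic field. We make no claim about training or about feedback through a finite vocabulary. We also leave open whether Theorem~\ref{thm:main} holds with rational weights, or with direct feedback.

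\section{Discussion}

\subsection{Relationship Between Model Dimensionality and Turing Completeness}

The argument for $d_{model}>d_{embed}$ in \cite{roberts} treats a coordinate occupied by the embedding as unavailable for anything else. Theorem~\ref{thm:main} has $d_{model}=d_{embed}=1$, because a number of unbounded precision can be shared. For hardmax, the attention used in \cite{roberts}, a second coordinate really is needed. The obstacle lies in reading the prompt.

\begin{theorem}[Hardmax fails in dimension one]\label{thm:lower}
Consider a single layer decoder with $d_{model}=1$ and any number of hardmax heads. Allow arbitrary real weights, arbitrary functions $\pos$ and $F$, and either feedback convention. Allow also the score $-|\langle Q(y_t),K(y_j)\rangle|$ used in \cite{perez,roberts}. Then some palindrome and some non-palindrome produce identical sequences $z_n,z_{n+1},\dots$.
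\end{theorem}

\begin{IEEEproof}
For any query, a head either averages all positions, or averages those that maximize $\psi(y_j)$. Here $\psi$ belongs to a fixed finite list: $y$, $-y$, and $-|K(y)|$ for each nonconstant key map $K$. Each $\psi$ takes any value at most twice.

Fix a large even $\ell$ and go through the list, pinning input bits as follows. Among all prompts consistent with the bits pinned so far, choose a prompt and a position $i\le n$ that maximize $\psi(y_i)$. If this position holds an unpinned bit, pin it and its mirror image to the chosen value. At the end, for each $\psi$, the number $M_\psi=\max_{i\le n}\psi(y_i)$ is the same for all consistent prompts.

Let $\mathcal{E}$ be the set of numbers $y$ with $\psi(y)=M_\psi$ for some $\psi$. The size of $\mathcal{E}$ and the number of pinned bits are bounded independently of $\ell$. The \textit{type} of an input position $i$ records, for each bit $\sigma$, which element of $\mathcal{E}$, if any, equals $f_b(\sigma)+\pos(i)$. For large $\ell$, two unpinned positions in the left half have the same type. Take a consistent palindrome with $0$ at one and $1$ at the other. Exchanging just these two bits gives a consistent non-palindrome.

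The two prompts have the same $y_n$, the same sum $\sum_{i\le n}y_i$, the same numbers $M_\psi$, and the same multiplicity of each element of $\mathcal{E}$. These data and the generated values determine the output of every head. By induction on time, the two runs generate the same values.
\end{IEEEproof}

\subsection{The Least Dimension for Hardmax}

\begin{theorem}[Hardmax succeeds in dimension two]\label{thm:two}
For every Turing machine there is a single layer decoder with one hardmax head, rational weights, direct feedback and $d_{model}=2$ that simulates $T$ steps on any input in $T+O(n)$ executions.
\end{theorem}

\begin{IEEEproof}
Let $\pos(i)=(i,i^2)$ and $f_b(\sigma)=(0,h(\sigma))$, where $h$ takes the values $0,\frac14,\frac12,1,-1,-2$ on $0,\triangleright,\$,1,\mathsf{acc},\mathsf{rej}$. Let $Q(a,b)=(-2a,-1)$, $K(a,b)=(a,b)$ and $V(a,b)=(0,a)$.

Every appended vector will have the form $(-p,\,10c+W/10)$. Here $p\ge0$, the positive integer $c$ is the state of a finite control, and $W\in[0,1]$ is a stack, encoded as in Theorem~\ref{thm:program} and divided by $B$. For such a query, prompt position $j$ scores $p^2-(p-j)^2-h(\sigma_j)$. Generated positions score at most $-10$, so they lose to position $1$. Let $\bar\jmath$ be the mean winning index. The FFN has linear access to $p$ and to the sum of the two coordinates of $r_t$, which is
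\[
s=10c+W/10+(\bar\jmath-p).
\]
If $2\le i\le n$ and $i-\frac34\le p\le i-\frac14$, only positions $i-1$ and $i$ can win. Indeed, $(p-j)^2+h(\sigma_j)$ is at most $5/4$ for the nearer of them, and at least $25/16$ for $j\notin\{i-1,i\}$.

\textit{Loading.} The first execution is recognized by its first coordinate, which gives $p=-n\le-2$. It outputs the constant vector that starts the following loop at $i=2$ with $W=0$. The control remembers $\sigma_{i-1}$, and $p=i-\frac14-h(\sigma_{i-1})/2$. The score of $i$ minus that of $i-1$ is then $\frac12-h(\sigma_i)$. So $\bar\jmath$ is $i$, $i-\frac12$ or $i-1$ according as $\sigma_i$ is $0$, $\$$ or $1$. For each $c$, the three outcomes put $s$ in disjoint intervals, on each of which $W$ is affine in $s$. On a bit, the FFN pushes it on $W$ and advances $p$ by an amount determined by $\sigma_{i-1}$ and $\sigma_i$. On $\$$, it shifts $p$ to $i-\frac12$ by an amount determined by $\sigma_{i-1}$.

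\textit{Rewinding.} Now $\bar\jmath-p\in\{0,\pm\frac12\}$, so $W$ is again recovered from $s$ and kept unchanged. Each execution lowers $p$ by $1$ until $p=\frac32$, which is replaced by $0$.

\textit{Simulating.} For $0\le p\le1$, position $1$ is the only winner. Hence $p$ can serve as the right stack, with $W$ as the left stack. For each control state and each pair of stack tops, a machine transition is an affine map of $(p,s)$. The machine walks back to the start of the input and then runs, at one execution per transition. When it halts, the FFN outputs the corresponding stop embedding.

It remains to realize these rules by a ReLU network. Clip $p$ to $[-1,2]$, and clip $s$ to a rational interval containing all its values after the first execution. The required output is $(-\max(p-2,0),\,0)$ plus a function of the two clipped numbers. This function is prescribed on finitely many disjoint compact convex rational polygons and segments, and it is rational affine on each. A rational triangulation of the rectangle that respects these sets extends it to a piecewise affine function. A real-valued piecewise affine function on a closed convex domain is a maximum of minima of its affine pieces \cite{ovch}. ReLU networks with rational weights compute maxima, minima and clipping exactly, which completes the construction.
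\end{IEEEproof}

\section{Conclusion}

One layer, one softmax head and one model dimension suffice for Turing completeness under positioned vector feedback, with constant slowdown after a polynomial loading phase. Taking $M$ to be universal gives a single fixed scalar recurrence that runs any program supplied in its prompt. A single hardmax layer needs two dimensions, and under direct feedback two are enough. In dimension one, therefore, the usual replacement of softmax by hardmax changes which languages can be decided.

\end{document}
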